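# Deciding Piecewise Closed Forms of Probabilistic Counter Loops via Scaling Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Template methods search for piecewise polynomial bounds on the expected outcome of a probabilistic loop. When the search leaves a gap, they cannot tell whether a larger template would close it. We answer this question for *counter loops*. These have any number of integer variables, add a random constant vector in each iteration, and run while a conjunction of linear inequalities with symbolic bounds holds. We assume a polynomial return function and a termination time with exponential tails.

We show that it is decidable whether the expected outcome is piecewise polynomial, with no limit on the degree or on the number and shape of the pieces. It is also decidable whether it satisfies any polynomial equation. If it is not piecewise polynomial and there are at least two variables, we compute an exponent $\gamma\in\frac12\mathbb N$ and a piecewise polynomial with error $O(\|x\|^\gamma)$, and prove that none has error $o(\|x\|^\gamma)$. Here $\|x\|$ is the size of the state in the loop's natural scaling. Piecewise polynomiality becomes undecidable if the guard may contain one further inequality with a constant bound, or the return function one Iverson bracket. As an application, the expected duration of the fair $N$-player ruin game is algebraic exactly when $N\le3$.

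## 1 Introduction

Probabilistic programs add random choice to ordinary code. A basic task in their analysis is to describe the expected value $V(x)$ of a return function after a loop, as a function of the initial state $x$. Yang et al. [1] argue that $V$ should be described piecewise. They synthesize piecewise polynomial bounds by combining latticed $k$-induction [2] with optional stopping. Other methods find the pieces by counterexample-guided refinement [3] or by learning [4].

These methods return the exact value on some loops and leave a gap on others. A failed search says little about the loop, because a higher degree, a larger $k$ or another partition might still succeed. Two questions therefore remain. (a) Does $V$ have a piecewise closed form, and over which partition? (b) If not, how close can a piecewise polynomial come?

We answer both for counter loops with polynomial return functions, under the concentration condition (P2) of [1]. These loops may have several guards, correlated updates and zero drift. They have no conditionals or multiplicative updates, and their states are integral.

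For the first question, we compute a finite partition of the states into *cells*. If $V$ is piecewise polynomial over any partition whatsoever, then it is one polynomial on each cell, and linear equations find it. We also decide whether $V$ is algebraic. If it is, it is a rational function on each cell, outside a hypersurface (Theorem 5.1). The test for piecewise polynomials extends to loops with polynomial accumulators (Corollary 5.2). Two small extensions of the class make it undecidable (Theorem 5.3).

For the second question, the same linear equations give the smallest error exponent that any piecewise polynomial can achieve, and a function that achieves it. If some guard drifts towards failure, no algebraic function does better. On a two-variable example the optimal error has square-root growth, whereas latticed $k$-induction leaves a linear gap for every $k$ and every polynomial template (Proposition 3.1).

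*Technical Contributions.* Our upper bounds use polynomial martingales, which are standard. The new part is the converse. We magnify $V$ near the places where a polynomial martingale fails to match the return function. A closed form survives magnification, while the limits that we find are exponential, Gaussian or harmonic. Either the limit excludes every closed form, or it shows how to improve the martingale. For algebraic closed forms, a reflection argument supplies the degree bound that makes the search finite.

## 2 Preliminaries

### 2.1 Counter Loops

*Syntax.* A *counter loop* has variables $x\in\mathbb Z^d$ and the form
$$\textbf{while}\ (x_1\ge1\wedge\dots\wedge x_m\ge1)\ \{\,x:=x+\xi\,\}.\tag{1}$$
The step $\xi\in\mathbb Z^d$ is drawn afresh in each iteration. It has finite support and rational probabilities. The return function $f$ is a polynomial with rational coefficients.

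Consider an integer linear inequality $\ell(x)<n$, where $n$ is a variable that the loop does not change and no other inequality mentions. We call $n$ a *symbolic bound*. Replacing $n$ by the variable $n-\ell(x)$ puts the inequality in the form (1).

*Semantics.* Let $G$ be the set of states that satisfy the guard. Put $X_n=x+\xi^{(1)}+\dots+\xi^{(n)}$, and let $T$ be the first $n$ with $X_n\notin G$. We study $V(x)=\mathbb E_x f(X_T)$ on $G$. Write $\mu=\mathbb E\xi$ and $Pp(x)=\mathbb E\,p(x+\xi)$. A polynomial with $Pp=p$ is a *martingale polynomial*.

Guard $j\le m$ is *falling* if $\mu_j<0$, *rising* if $\mu_j>0$, *constant* if $\xi_j\equiv0$, and *balanced* otherwise. Put $b_j=\max(0,-\min\xi_j)$. The *exit layers* of $j$ are the hyperplanes $x_j=-l$ for $0\le l<b_j$. If guard $j$ fails at time $T$, then $X_T$ lies on one of them.

### 2.2 Concentration

A loop is *concentrated* if $\mathbb P_x(T>n)$ decays exponentially in $n$ for each $x\in G$.

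**Definition 2.1.** A loop is *drifting* if it has a falling guard. It is *diffusive* if it has no falling guard, and $c\cdot\xi\equiv0$ for some nonzero $c\ge0$ supported on the balanced guards. The *size* of a state is
$$\|x\|=1+|x|\quad\text{(drifting)},\qquad \|x\|=1+\operatorname{dist}(x,\mathbb R\mu)+|x|^{1/2}\quad\text{(diffusive)}.$$

A fair walk between symbolic bounds is diffusive. When $\mu=0$, the two sizes agree up to constant factors.

**Lemma 2.2.** *A counter loop is concentrated if and only if it is drifting or diffusive. For each integer $q\ge1$ one can compute $C_q$ such that $\mathbb E_xT^q\le C_q\|x\|^q$ in the drifting case, and $\mathbb E_xT^q\le C_q\|x\|^{2q}$ in the diffusive case.*

The proof is in Appendix A. Since the steps are bounded and $T$ has all moments, optional stopping gives, for every martingale polynomial $p$,
$$V(x)-p(x)=\mathbb E_x\,(f-p)(X_T).\tag{2}$$

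### 2.3 Closed Forms

A function $F$ is *piecewise polynomial* if there is a finite set of real polynomials such that $F$ equals one of them at each point. We require nothing of the pieces.

The function $F$ is *algebraic* if $Q(x,F(x))=0$ on its domain for some nonzero real polynomial $Q$. Piecewise polynomial, piecewise rational and semialgebraic functions are all algebraic.

*Problem formulation.* Given a concentrated counter loop and $f$, decide whether $V$ is piecewise polynomial and whether it is algebraic. Also find the least $\gamma$ for which some piecewise polynomial has error $O(\|x\|^\gamma)$. We use the conventions $\deg0=-\infty$ and $\|x\|^{-\infty}=0$.

## 3 An Overview of Our Approach

Consider the grid benchmark of [1], written in terms of the distances to its two bounds:
$$\textbf{while}\ (a\ge1\wedge b\ge1)\ \{\,\{a:=a-1\}\ [0.5]\ \{b:=b-1\}\,\}.$$
We take the return function $f=a+b$.

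*Step 1: Choosing one martingale for each exit.* The martingale $p_1=b-a$ equals $f$ on $a=0$, and $p_2=a-b$ equals $f$ on $b=0$. We use each where its exit is expected first. This gives the candidate $|a-b|$.

*Step 2: Measuring the mismatch.* A run that takes the unexpected exit ends within about $\sqrt{a+b}$ of the wall $a=b$. There $p_2-p_1$ has square-root growth. Indeed $V=\mathbb E|a_T-b_T|$, and $(a_n-b_n)^2-n$ is a martingale, so
$$|a-b|\le V\le|a-b|+\sqrt{a+b}.$$

*Step 3: Magnifying the wall.* At $a=n$ and $b=n+u\sqrt n$, the ratio $(V-p_1)/\sqrt n$ tends to $2\,\mathbb E\max(0,-u-\sqrt2\,\mathcal N)$, where $\mathcal N$ is standard normal. This limit is positive and decays faster than every power of $u$, so it is not algebraic. An algebraic approximation with error $o(\sqrt{a+b})$ would make it algebraic. Hence the exponent $1/2$ is optimal.

The method of [1] cannot reach this exponent. Its upper bound is $H=\Psi_h^{k-1}(h)$ for a polynomial $h$, where $\Psi_h(g)=\min\{Pg,h\}$ on $G$.

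**Proposition 3.1.** *For this loop, suppose $H\ge V$ on $G$. Then $H\ge a+b-O(1)$ along all but finitely many rational rays in the open quadrant.*

*Proof.* On $a,b\ge k$, induction shows that $H$ is a minimum of finitely many polynomials. Each is at least $|a-b|$ there. One of degree at least two therefore grows superlinearly along every ray on which its leading form is nonzero. One of degree at most one must have both slopes at least $1$. ∎

## 4 Piecewise Bounds via Certificates

Fix a concentrated counter loop. All proofs for this section are in Appendix B.

### 4.1 Cells

A loop is *normalized* if the steps of each nonconstant guard have greatest common divisor $1$, and no two nonconstant guards have identical steps. Then no two have positively proportional steps either.

We normalize in two stages. If the steps of guard $j$ have divisor $g$, fix the residue $r\in\{1,\dots,g\}$ of $x_j$ and substitute $x_j=r+g(x_j'-1)$. Next, in each group of nonconstant guards with identical steps, fix the smallest counter $x_i$, breaking ties by least index. Replace every other member $x_j$ by $x_j-x_i+1$ if $j>i$, and by $x_j-x_i$ if $j<i$. These become constant guards.

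The choices split $G$ into finitely many *sectors*. Each is affinely isomorphic to the guard region of a normalized loop of the same type. The termination time is unchanged, and sizes change by bounded factors. For the rest of this section the loop is normalized.

For a drifting loop, $G$ is the only *cell*. For falling guards $i\ne j$, put
$$t_i(x)=x_i/|\mu_i|,\qquad w_{ij}=t_j-t_i,\qquad R_i=\{x\in G: t_i(x)\le t_k(x)\text{ for all falling }k\}.$$

For a diffusive loop with $\mu\neq0$, fix a rational linear form $t$ with $t(\mu)=1$, and write $x=y+t\mu$ with $y\in\ker t$. If $\mu=0$, put $y=x$ and omit $t$ throughout. The step $\eta=y(\xi)$ has mean zero. Let $M$ be the span of its values. Choose rational linear coordinates $y=(v,s)$ with $M=\{s=0\}$. The loop conserves $s$, and we call $(v,t)$ the *moving variables*.

The *slice* of $x$ is the open convex polyhedron
$$\Omega(x)=\{y'\in y(x)+M:\ y'_j>0\text{ for every balanced guard }j\}.$$
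Let $J(x)$ be the set of guards that define facets of $\Omega(x)$. The *cells* of a diffusive loop are the nonempty sets $C_J=\{x\in G:J(x)=J\}$. The *relevant layers* of $C_J$ are the exit layers of the guards in $J$ and of the rising guards.

**Lemma 4.1.** *Let $C_J$ be a cell. A run from $C_J$ stays in $C_J$ until it stops on a relevant layer.*

*Let $O_J$ be the set of real $x$ with positive balanced and constant guard coordinates and $J(x)=J$. Then $O_J$ has nonempty interior. For each $j\in J$, some point of $\{x_j=0\}$ has a neighbourhood whose part with $x_j>0$ lies in $O_J$.*

### 4.2 Degrees

Define dilations by $\delta_nx=nx$ for drifting loops, and by $\delta_n(y+t\mu)=ny+n^2t\mu$ for diffusive loops. Degree and homogeneity refer to $\delta_n$ unless stated otherwise. Put $D=\deg f$. The leading part of $P-I$ is
$$L=\mu\cdot\nabla\quad\text{(drifting)},\qquad L=\partial_t+\tfrac12\Delta,\ \ \Delta=\mathbb E(\eta\cdot\nabla)^2\quad\text{(diffusive)}.$$

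**Lemma 4.2.** *The operator $P-I$ is surjective on polynomials. Every homogeneous $q\neq0$ with $Lq=0$ is the leading part of a martingale polynomial. For diffusive loops this also holds within $\mathbb R[v,t]$.*

Let $H$ be the exit layer $x_j=-l$, and let $\mathbf e_j$ be the $j$-th unit vector. The *layer degree* $\deg_Hg$ is the degree in $n$ of $g(\delta_nz-l\mathbf e_j)$, for generic $z$ with $z_j=0$. For a rising guard of a diffusive loop, $\delta_nz$ here means $nz$. In every case $\deg_Hg\le\deg g$, and $g=O(\|x\|^{\deg_Hg})$ on $H$. If $\deg_Hg\le e$, the *$e$-form* of $g$ on $H$ is the function $z\mapsto\lim_n n^{-e}g(\delta_nz-l\mathbf e_j)$.

For falling guards $i\ne j$, extend $w_{ij}$ to a linear coordinate system. The *wall degree* $\deg_{ij}g$ gives $w_{ij}$ weight $1/2$ and the other coordinates weight $1$. It does not depend on the extension.

### 4.3 Certificates

**Definition 4.3.** For a drifting loop, a *certificate* assigns to each falling guard $i$ a martingale polynomial $p_i$ of degree at most $D$, with *piece* $R_i$. Its *order* is the largest of the following numbers:

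- $\deg_H(f-p_i)$, where $H$ is an exit layer of $i$ or of a guard that is not falling;
- $\deg_{ij}(p_j-p_i)$, for falling guards $i\neq j$.

For a diffusive cell $C_J$, a certificate is one martingale polynomial $p$ of degree at most $D$, with piece $C_J$. Its order is the largest $\deg_H(f-p)$ over the relevant layers $H$.

Orders lie in $\{-\infty\}\cup\frac12\mathbb N$. The zero certificate has order at most $D$.

**Theorem 4.4 (Soundness).** *For a certificate of order at most $e$, one can compute $C$ such that each of its polynomials $p$ satisfies, on its piece,*
$$|V(x)-p(x)|\le\big(\mathbb E_x(f-p)(X_T)^2\big)^{1/2}\le C\|x\|^e .$$

**Theorem 4.5 (Optimality).** *Let $d\ge2$, and suppose the least order of a certificate for a cell is $e\ge0$. Then no piecewise polynomial $F$ satisfies $V-F=o(\|x\|^e)$ as $\|x\|\to\infty$ in that cell. If the loop is drifting, no algebraic $F$ does.*

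Diffusive loops can have rational closed forms that are not polynomial. For $p\in\mathbb R(s)[v,t]$, the *moving degree* is the degree in $(v,t)$ alone, with $t$ of weight $2$.

**Theorem 4.6 (Algebraic closed forms).** *The function $V$ is algebraic on a diffusive cell $C_J$ if and only if some $p\in\mathbb R(s)[v,t]$ of moving degree at most $D+1$ satisfies $Pp=p$ and equals $f$ on every relevant layer. In that case $V=p$ at every state of $C_J$ where the denominators of $p$ are nonzero.*

## 5 Algorithms for Bound Synthesis

### 5.1 The Algorithm for Counter Loops

**Stage 1: Checking concentration.** Compute $\mu$ and test Definition 2.1 by linear programming.

**Stage 2: Computing the cells.** Normalize the loop. In the diffusive case, describe each $C_J$ by Fourier–Motzkin elimination.

**Stage 3: Solving linear equations.** In each cell, try $e=-\infty,0,\frac12,\dots,D$ in turn. The conditions $Pp=p$ and "order at most $e$" are rational linear equations in the unknown coefficients. Keep the first solution. Let $W$ be the resulting piecewise function, and let $\gamma$ be the largest order over all cells.

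**Stage 4: Testing for rational forms.** In each diffusive cell, solve the finite linear system of Theorem 4.6 over $\mathbb Q(s)$.

**Correctness.** Theorems 4.4–4.6 give the main result.

**Theorem 5.1.** *Given a concentrated counter loop with $d\ge2$ and a polynomial return function, one can compute $\gamma\in\{-\infty\}\cup\frac12\mathbb N$, a constant $C$, and a piecewise polynomial $W$ whose pieces are defined by linear inequalities and congruences, with the following properties.*

1. *$W-C\|x\|^\gamma\le V\le W+C\|x\|^\gamma$ on $G$.*
2. *If $\gamma\ge0$, no piecewise polynomial approximates $V$ with error $o(\|x\|^\gamma)$. For drifting loops, no algebraic function does.*
3. *$V$ is piecewise polynomial if and only if $\gamma=-\infty$. It is then one polynomial on each cell.*

*It is also decidable whether $V$ is algebraic.*

*Proof.* Items 1 and 2 are Theorems 4.4 and 4.5, applied cell by cell. They imply the equivalence in item 3. In a drifting certificate of order $-\infty$, all the $p_i$ coincide. Finally, $V$ is algebraic if and only if it is algebraic on each cell, since the equations can be multiplied. Item 2 decides this for drifting loops, and Stage 4 for diffusive ones. ∎

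The two decision problems for $d=1$ reduce to $d=2$ by adding an unused variable. The bounds in item 1 remain valid when symbolic bounds are replaced by numbers. Optimality concerns the symbolic family, and concerns $\gamma$ but not $C$.

### 5.2 Extensions: Costs and Accumulators

A polynomial cost $c(x)$ per iteration needs no new theory. By Lemma 4.2 we can choose a polynomial $h$ with $h-Ph=c$. The expected total cost is then $h(x)-\mathbb E_xh(X_T)$.

More generally, add *accumulators* $z_1,\dots,z_r$ that do not occur in the guard. Each branch of the body adds to $z_k$ an integer polynomial in $x,z_1,\dots,z_{k-1}$. The return function may be any rational polynomial in $(x,z)$, so higher moments of costs are covered.

**Corollary 5.2.** *For concentrated counter loops with accumulators, it is decidable whether $V$ is piecewise polynomial. If it is, it can be computed.*

### 5.3 Limits

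**Theorem 5.3.** *Whether $V$ is piecewise polynomial is undecidable for concentrated counter loops under either of these extensions:*

1. *the guard contains one further linear inequality, with a constant bound;*
2. *the return function is a polynomial multiplied by the Iverson bracket of one linear inequality.*

Both proofs are in Appendix C.

## 6 Results on Examples

We have not implemented the algorithm. The examples below are computed by hand from loops in [1]. The last two rows use return functions different from those in [1].

| Loop | Guard | Step | $f$ | $W$ | $\gamma$ |
|---|---|---|---|---|---|
| RevBin | $x\ge1$ | add $(-1,1)$ or $(0,1)$ to $(x,z)$, fairly | $z$ | $z+2x$ | $-\infty$ |
| DepRV | $n\ge1$ | decrement $n$; increment $x$ or $y$, fairly | $xy$ | $xy+\frac{n(x+y)}2+\frac{n(n-1)}4$ | $-\infty$ |
| cav-2 | $c\ge1$ | add $(-9,1)$ to $(c,i)$ with probability $\frac14$, else $(1,1)$ | $i$ | $i+\frac23c$ | $0$ |
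| grid | $a,b\ge1$ | decrement $a$ or $b$, fairly | $a+b$ | $\lvert a-b\rvert$ | $\frac12$ |

For cav-2, order $-\infty$ would require the affine function $f-p$ to vanish on nine layers. This forces $p=f$, which is not a martingale.

In the *$N$-player ruin game*, each round picks an ordered pair of distinct players uniformly, and the first gives the second one coin. The game stops when a player has no coins left.

**Corollary 6.1.** *For $N\ge2$, the expected duration is an algebraic function of the initial fortunes if and only if $N\le3$.*

*Proof.* For $N=2$ and $N=3$ the durations are the classical $x_1x_2$ and $3x_1x_2x_3/(x_1+x_2+x_3)$ [13].

In general the loop is normalized and diffusive, and every guard defines a facet of every slice. The polynomial $f=\frac12\sum x_j^2$ satisfies $Pf=f+1$, so the duration is $V-f$. If this is algebraic, Theorem 4.6 gives a martingale $p$ of moving degree at most $3$. On a generic slice, $p-f$ is nonzero and vanishes on $N$ distinct hyperplanes. Hence $N\le3$. ∎

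## 7 Related Works & Conclusion

We have decided the existence of piecewise polynomial and algebraic closed forms for concentrated counter loops, and computed the best error exponent of piecewise polynomials. We leave open the exponent for loops with general accumulators, and loops whose termination time has heavy tails.

The methods of [1–4] accept more programs than ours, including programs with conditionals. They search within templates and do not prove that a closed form is absent. The closest complete method is that of Giesl, Giesl and Hark [5], who compute exact expected runtimes for constant updates and a single linear guard. The analysis of characteristic roots in Lemma B.3 is the classical one that they also use. Moment methods [6] require guard variables with finitely many values. Brázdil et al. [7] approximate zero-reachability probabilities for several counters from a given initial state.

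Deriving expectations from martingale expressions and optional stopping is established practice [8]. Schreuder et al. [9] obtain symbolic bounds in this way, often with matching leading terms. We know of no earlier lower bound against all piecewise polynomials for loops with several guards.

Several ingredients have precedents outside program analysis. A certificate of order $-\infty$ is a discrete analogue of a Fischer decomposition [10], and Lemma 4.2 uses Fischer's inner product. Humbert and Raschel [11] relate discrete harmonic polynomials in cones to finite reflection groups. Piecewise polynomial asymptotics, with transitions at walls, occur for generating functions with poles on hyperplanes [12]. The ruin game with more than three players is studied in [14]; we know of no earlier proof that its duration is not algebraic. The zero test in Theorem 5.3 is the classical fact that $I-SS^*$ projects onto the first coordinate, where $S$ is the one-sided shift.

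## Appendix A. Supplementary Material for Section 2

*Proof of Lemma 2.2.* If guard $i$ is falling, Hoeffding's inequality gives $\mathbb P_x(T>n)\le e^{-\kappa n}$ for $n\ge2x_i/|\mu_i|$, with a computable $\kappa>0$.

In a diffusive loop, choose $j$ with $c_j>0$. While the loop runs, counter $j$ stays in $[1,c\cdot x/c_j]$. This interval has length $O(\|x\|)$, because $c\cdot\mu=0$. The martingale $(X_n)_j^2-n\,\mathbb E\xi_j^2$ bounds the expected time to leave the interval by $O(\|x\|^2)$, from every starting point. Markov's inequality and the Markov property then give geometric tails on that time scale.

Now suppose the loop is of neither type. By Gordan's theorem, the span of the steps contains a vector that is positive on all balanced guards. The central limit theorem and the law of large numbers then give $\rho>0$ with the following property. For all large $K$, with probability at least $\rho$, a block of $K$ steps strictly increases every nonconstant guard.

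Fix one such block, and a state from which it can be repeated forever inside $G$. From that state, and for any large $K$, the loop reaches with positive probability a state whose nonconstant guards all exceed $K\max|\xi|$. From there it survives $n$ steps with probability at least $\rho^{\lceil n/K\rceil}$. Since $K$ is arbitrary, the tail is not exponential. ∎

## Appendix B. Supplementary Material for Section 4

### B.1 Proofs of Lemmas 4.1 and 4.2

*Lemma 4.1.* The slice does not change during a run, and it is cut out by the inequalities of its facets. This gives the first claim.

By normalization, each facet belongs to exactly one guard. Thus $j\in J(x)$ if and only if some point of $y(x)+M$ has $j$-th coordinate zero and all other balanced coordinates positive. This condition is open in $x$, and it survives increasing the other counters.

Take $x\in C_J$. For each balanced $k\notin J$, Farkas' lemma writes coordinate $k$ on $y(x)+M$ as a nonnegative combination of the coordinates in $J$, plus a constant $c_k\ge0$. Increase each such $x_k$ by one. The constants become positive and stay positive under small perturbations. So the new point $x'$ is interior to $O_J$. For the last claim, translate a small neighbourhood of $x'$ by a vector of $M$ that carries $y(x')$ into the relative interior of facet $j$. ∎

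*Lemma 4.2.* The operator $L$ lowers degrees by $\nu$, where $\nu=1$ for drifting loops and $\nu=2$ for diffusive loops. By Taylor's formula, $P-I-L$ lowers them by more.

Under the inner product in which monomials are orthogonal and $\langle x^\alpha,x^\alpha\rangle=\alpha!$, the adjoint of $L$ is multiplication by a nonzero polynomial, which is injective. So $L$ maps the homogeneous polynomials of degree $k+\nu$ onto those of degree $k$. By induction on the degree, every $g$ equals $(P-I)h$ for some $h$ with $\deg h\le\deg g+\nu$.

Apply this to $g=(P-I)q$, whose degree is less than $\deg q-\nu$. Then $q-h$ is the required martingale polynomial. The argument is the same in $\mathbb R[v,t]$. ∎

### B.2 Proof of Theorem 4.4

The first inequality follows from (2). For the second, we use Burkholder's inequality: a martingale with bounded steps moves by $O(\|T^{1/2}\|_{L^q})$ in $L^q$ up to time $T$. By Lemma 2.2, all $L^q$ norms of $\|X_T\|$ are $O(\|x\|)$. In the diffusive case this uses Burkholder's inequality for $y(X_n)$. The diffusive case of the theorem now follows from Lemma 4.1.

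In the drifting case let $x\in R_i$. If guard $i$ or a guard that is not falling fails at time $T$, then $(f-p_i)(X_T)=O(\|X_T\|^e)$.

Otherwise some falling guard $j\ne i$ fails while $i$ holds. Then $w_{ij}(X_T)<0\le w_{ij}(x)$, so
$$|w_{ij}(X_T)|\le|w_{ij}(X_T)-w_{ij}(x)|.$$
Since $w_{ij}(X_n)$ is a martingale, the right side is $O(\|x\|^{1/2})$ in every $L^q$. Write $f-p_i=(f-p_j)+(p_j-p_i)$. At $X_T$, both terms are $O\big((\|X_T\|+w_{ij}(X_T)^2)^e\big)$, and both vanish if $e=-\infty$. All constants are explicit. ∎

### B.3 Profiles

From now on, $n$ runs through the numbers $(k!)^2$ and base points are rational. Each state that we construct is therefore integral for large $n$. "Generic" means outside a proper algebraic subset. A rational identity that holds at the generic rational points of an open set holds identically.

**Lemma B.1.** *Let $x_n$ be affine maps into $\mathbb R^d$, and let $p$ be a rational function. Suppose that $n^{-e}(F-p)(x_n(u))\to\varphi(u)$ for all $u$ in a countable set $U$.*

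1. *If $F$ is piecewise polynomial and $p$ is a polynomial, then $\varphi$ is piecewise polynomial on $U$.*
2. *If $Q(x,F(x))=0$, and $Q(x_n(u),w)$ is a nonzero polynomial in $(u,w)$ for all large $n$, then $\varphi$ is algebraic on $U$.*

*Proof.* (1) By a diagonal argument, pass to a subsequence along which each $u$ eventually uses one fixed polynomial of $F$. On the set of $u$ that use a given polynomial, $\varphi$ is a pointwise limit of polynomials of bounded degree. Their restrictions to this set form a finite-dimensional space, which is closed under pointwise limits.

(2) Clear denominators in $Q\big(x_n(u),\,p(x_n(u))+n^ew\big)$. This gives nonzero polynomials of bounded degree. Scale their coefficient vectors to unit length and take a limit point. It vanishes at every $(u,\varphi(u))$. ∎

In each use of part 2 below, the points $x_n(u)$ fill an open subset of $\mathbb R^d$ as the base point, $n$ and $u$ vary over the reals. The hypothesis on $Q$ therefore holds for a generic base point.

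**Lemma B.2.** *Let $\varphi$ be algebraic on the positive integers, with $\varphi(u)-c=O(u^{-k})$ for every $k$. Then $\varphi(u)=c$ for all large $u$.*

*Proof.* Assume $c=0$, and write the equation as $w^rQ_1(u,w)=0$ with $Q_1(u,0)\not\equiv0$. Then $Q_1(u,\varphi(u))=Q_1(u,0)+o(1)$, which is nonzero for large $u$. ∎

For the next lemma, assume that $d\ge2$ and that $V-F=o(\|x\|^e)$ on the cell for some algebraic $F$. Let $p$ belong to a certificate of order at most $e$. For starting states of size $O(n)$ in the piece of $p$, Theorem 4.4 bounds $n^{-e}(f-p)(X_T)$ in $L^2$. So its expectation converges whenever it converges in distribution. We use this fact without further mention.

**Lemma B.3 (Layer test).** *Let $b_j\ge1$, and let $a_l$ be the $e$-form of $f-p$ on the layer $x_j=-l$. Let $Z$ be a nonempty open subset of $\{x_j=0\}$. For rational $z\in Z$ and integers $u\ge1$, suppose that the states $x_n(u)=\delta_nz+u\mathbf e_j$ eventually lie in the piece of $p$, and that their other guard coordinates tend to infinity.*

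*If $j$ is rising, suppose also that $n^{-e}(f-p)(X_T)\to0$ in probability on the event that the unstopped walk never violates guard $j$.*

*Then all the $a_l$ are equal. If $j$ is rising, they are zero.*

*Proof.* Fix a generic rational $z\in Z$, and use the same steps for all $n$. Let $\tau$ be the first time that the $j$-th coordinate of the unstopped walk is at most $0$, and let $-\ell$ be its value then. Neither depends on $n$. On $\{\tau<\infty\}$ we have $T=\tau$ for large $n$. By (2),
$$n^{-e}(V-p)(x_n(u))\to\varphi(u)=\mathbb E\,[a_\ell(z);\ \tau<\infty].$$
The same limit holds with $F$ in place of $V$, so $\varphi$ is algebraic.

Put $\varphi(-l)=a_l(z)$. Then $\varphi$ is a bounded solution of the recurrence $\varphi(u)=\mathbb E\varphi(u+\xi_j)$ for $u\ge1$. Its characteristic equation is $\mathbb E\lambda^{\xi_j}=1$. The steps have greatest common divisor $1$, so the only root on the unit circle is $1$. Thus $\varphi$ converges exponentially fast to a constant $c$. If $j$ is rising, then $\mathbb P(\tau<\infty)\to0$ as $u\to\infty$, so $c=0$.

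By Lemma B.2, $\varphi(u)=c$ for large $u$. The recurrence determines $\varphi(u-b_j)$ from values at larger arguments. Running it backwards gives $a_l(z)=c$ for every $l$. ∎

### B.4 Proof of Theorem 4.5 for Drifting Loops

Take a certificate of least order $e\ge0$, and suppose $V-F=o(\|x\|^e)$ with $F$ algebraic. We construct a certificate of smaller order. Layer degrees are integers, so Steps 1 and 3 are needed only when $e$ is an integer.

*Step 1: The layers of a falling guard $i$.* Apply Lemma B.3 to $p_i$ and guard $i$, with $Z$ the set where all other guard coordinates are positive. It shows that $f-p_i$ has the same $e$-form $a$ on all layers of $i$.

The polynomial $a(x+t_i(x)\mu)$ is homogeneous, extends $a$, and is annihilated by $L$. Lift it by Lemma 4.2 and add the result to $p_i$. The order remains at most $e$. After doing this for every $i$, each $f-p_i$ has degree less than $e$ on the layers of $i$.

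*Step 2: Walls.* Suppose $\deg_{ij}(p_j-p_i)=e$. Use the coordinates $t=t_i$ and $w=w_{ij}$, together with $d-2$ further linear forms $y$ that vanish on $\mu$. By normalization, $\sigma^2=\mathbb E\,w(\xi)^2>0$.

Let $g(t,w,y)$ be the part of $p_j-p_i$ of wall degree exactly $e$. For these weights, the leading part of $P-I$ is $-\partial_t+\frac12\sigma^2\partial_w^2$. So $\partial_tg=\frac12\sigma^2\partial_w^2g$, which forces $g(0,\cdot,\cdot)\not\equiv0$.

Choose a generic $z$ with $t_i(z)=t_j(z)=1$, such that all other guards are positive on the segment from $z$ to $z+\mu$. Then $g_0(w)=g(0,w,y(z))$ is a nonzero polynomial. Start from
$$x_n(u)=nz+u\sqrt n\,|\mu_j|\,\mathbf e_j\in R_i .$$
By the law of large numbers, $T/n\to1$ and $X_T/n\to z+\mu$. With probability tending to one, only $i$ or $j$ fails. By Donsker's theorem, $w(X_T)/\sqrt n$ converges in distribution to $u+\sigma\mathcal N$.

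When only $i$ or $j$ fails, $w(X_T)>0$ implies that $i$ fails, and $w(X_T)<0$ implies that $j$ fails. By Step 1,
$$n^{-e}(V-p_i)(x_n(u))\to\varphi(u)=\mathbb E\,[g_0(u+\sigma\mathcal N);\ u+\sigma\mathcal N<0].$$
This decays faster than every power of $u$. It is also nonzero for large $u$. Indeed, $g_0$ has a strict constant sign on some interval $(-3\epsilon,0)$. As $u\to\infty$, the contribution of $[-2\epsilon,-\epsilon]$ dominates that of $(-\infty,-3\epsilon]$. This contradicts Lemmas B.1 and B.2. So all wall degrees are less than $e$.

*Step 3: The other layers.* Let $i$ be falling, and let $j$ be rising or balanced with $b_j\ge1$. Let $Z$ consist of the $z$ with $z_j=0$ and $t_i(z)>0$, such that all guards other than $i,j$ are positive on the segment from $z$ to $z+t_i(z)\mu$.

If guard $j$ does not fail, then guard $i$ does, with probability tending to one. By Step 1, Lemma B.3 applies to $p_i$. This settles rising $j$. For balanced $j$, it shows that $f-p_i$ has a common $e$-form $a$ on the layers of $j$.

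Suppose $a\ne0$. Take a generic $z\in Z$ and start from $x_n(u)=nz+u\sqrt n\,\mathbf e_j$. Let $\theta$ be the time at which a Brownian motion of variance $\mathbb E\xi_j^2$, started at $u$, hits zero. Donsker's theorem gives the profile
$$\varphi(u)=\mathbb E\,[a(z+\theta\mu);\ \theta<t_i(z)].$$
Again $\varphi$ decays faster than every power. The nonzero polynomial $r\mapsto a(z+r\mu)$ has a strict constant sign just below $t_i(z)$. For $r<r'$ we have $\mathbb P(\theta\le r)/\mathbb P(\theta\le r')\to0$ as $u\to\infty$. Hence $\varphi(u)\neq0$ for large $u$, and we obtain the same contradiction.

The certificate now has order less than $e$, contrary to its choice. ∎

### B.5 Proof of Theorem 4.5 for Diffusive Loops

Let $p$ have least order $e\ge0$ on $C_J$. Suppose $V-F=o(\|x\|^e)$ there, with $F$ piecewise polynomial.

*Step 1: The layers of $j\in J$.* Take $Z$ near the point given by Lemma 4.1, translated along $\mu$ so that $t>0$. Lemma B.3 shows that $f-p$ has a common $e$-form $a^{(j)}$ on the layers of $j$.

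*Step 2: The interior.* Let $z=y+t\mu$ be interior to $O_J$, with $t>0$. Let $B$ be Brownian motion in $M$ with generator $\frac12\Delta$, and let $\theta$ be the exit time of $y+B$ from $\Omega(z)$. It has exponential tails, by the argument of Lemma 2.2.

Faces of codimension at least two are polar. So, almost surely, the path leaves through the relative interior of a single facet $j$, and crosses it immediately. The exit time and facet are therefore almost surely continuous functions of the path and of $y$.

Starting from $\delta_nz$, a rising guard fails with probability tending to zero. Donsker's theorem gives
$$n^{-e}(V-p)(\delta_nz)\to\varphi(y,t)=\mathbb E\,a^{(j)}(y+B_\theta,\ t+\theta).$$
The function $\varphi$ is continuous, and polynomial in $t$. It has boundary value $a^{(j)}$ on the relative interior of facet $j$. By the Markov property, $L\varphi=0$. Writing $\varphi=\sum_rt^r\varphi_r$, this says
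$$\Delta\varphi_r=-2(r+1)\varphi_{r+1}.\tag{3}$$
So each $\varphi_r$ is polyharmonic, hence analytic, on each slice.

By Lemma B.1(1) and continuity, $\varphi$ equals a polynomial $q$ on some nonempty open set. By analyticity, $\varphi=q$ on every slice that meets this set. It follows that $Lq=0$, and that $q=a^{(j)}$ on $\{x_j=0\}$ for all $j\in J$. The homogeneous part of $q$ of degree $e$ has the same properties.

Lift that part by Lemma 4.2 and add it to $p$. The order remains at most $e$, and the degree of $f-p$ on the layers of $J$ becomes less than $e$.

*Step 3: The layers of a rising guard $j$.* Let $Z$ consist of the interior points of $O_J$ with $z_j=0$ and all other guard coordinates positive. If guard $j$ never fails, then with probability tending to one the run stops on a layer of $J$. By Step 2, Lemma B.3 applies. So the $e$-forms on the layers of $j$ vanish.

The order is now less than $e$, a contradiction. ∎

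### B.6 Proof of Theorem 4.6

We use standard facts about analytic algebraic functions on connected open sets. They are closed under sums, products, derivatives and restriction to lines. Each has an irreducible minimal polynomial, unique up to a scalar.

**Lemma B.4.** *Let $\Omega$ be an open convex polyhedron in Euclidean space, on which some nonconstant affine function is bounded. Let $\varphi(v,t)=\sum_{r\le D/2}t^r\varphi_r(v)$ be analytic and algebraic, with $(\partial_t+\frac12\Delta)\varphi=0$. Suppose that on the relative interior of each facet, $\varphi$ has continuous boundary values given by a polynomial of moving degree at most $D$. Then $\varphi$ is a polynomial of moving degree at most $D+1$.*

*Proof.* Let $\sigma_j$ be the reflection in facet $j$. Let $\zeta$ be the normal coordinate there, $\Delta'$ the tangential Laplacian, and $a$ the boundary value. The polynomial
$$k_j=\sum_{i\ge0}\frac{\zeta^{2i}}{(2i)!}(-2\partial_t-\Delta')^ia$$
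solves the same equation, is even in $\zeta$, and has moving degree at most $D$. Apply odd reflection to $\varphi-k_j$, using (3) and descending induction on $r$. This extends $\varphi$ analytically across the facet, with $\varphi\circ\sigma_j=2k_j-\varphi$ nearby.

Fix $r$. The function $\varphi_r$ is algebraic, being a linear combination of generic specializations of $\varphi$ in $t$. Let $\psi$ be the tensor of its derivatives of order $D-2r+1$, and put
$$K(v,v')=\langle\psi(v),\psi(v')\rangle .$$
These derivatives annihilate the coefficient of $t^r$ in $k_j$. Hence $K(\sigma_jv,\sigma_jv')=K(v,v')$ near facet $j$. So $\sigma_j$, acting on both arguments, preserves the minimal polynomial $Q_K(v,v',w)$ up to sign.

Let $\Gamma$ be the group of all isometries that preserve $Q_K^2$ in this way and move points only along the span of the facet normals. It is a real algebraic group containing every $\sigma_j$. It has no fixed point. Otherwise all facet hyperplanes would share a point, $\Omega$ would be an open cone, and no nonconstant affine function would be bounded on it.

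The linear parts of $\Gamma$ form a semialgebraic subgroup of the orthogonal group, which is therefore closed and compact. If $\Gamma$ contained no nonzero translation, it would be isomorphic to this compact Lie group and would have a fixed point. So the translations in $\Gamma$ form a nonzero algebraic subgroup, that is, a linear subspace $E\ne0$.

The subspace $E$ lies in the span of the normals, so some facet normal $\nu$ is not orthogonal to it. Also $E$ is stable under the linear part of the corresponding reflection. Thus $\nu\in E$.

Consequently $K(v+\lambda\nu,v'+\lambda\nu)$ is a root of $Q_K(v,v',\cdot)$ for all small $\lambda$. It is therefore constant in $\lambda$, first for generic $(v,v')$ and then, by continuity, for all.

Put $\chi(\lambda)=\psi(v+\lambda\nu)$. Then $\langle\chi(\lambda),\chi(\lambda')\rangle$ depends only on $\lambda-\lambda'$. So every inner product $\langle\chi^{(i)}(\lambda),\chi^{(i')}(\lambda)\rangle$ of derivatives is constant. Since $\chi$ takes values in a finite-dimensional space, its derivatives at $0$ satisfy a linear dependence, and this dependence persists for all $\lambda$. Hence $\chi$ is an exponential polynomial. Being algebraic, it is a polynomial. Having constant norm, it is constant.

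We have shown $\partial_\nu\psi=0$, so $\partial_\nu\varphi_r$ is a polynomial of degree at most $D-2r$. On the facet with normal $\nu$, the function $\varphi_r$ is also such a polynomial. Integrating from that facet, and using analyticity, shows that $\varphi_r$ is a polynomial of degree at most $D-2r+1$. ∎

*Proof of Theorem 4.6.* Suppose $p$ exists. The run conserves $s$, so (2) gives $V=p$ wherever the denominators are nonzero. Multiplying $V-p$ by the square of a common denominator gives an equation valid on all of $C_J$.

Conversely, let $V$ be algebraic on $C_J$. Extend degrees, $e$-forms and order to $\mathbb R(s)[v,t]$ by taking orders of growth in $n$. These may now be negative integers. Call $p$ *admissible* if:

- $Pp=p$, and $p$ has moving degree at most $D+1$;
- on each layer of a guard in $J$, the restriction of $f-p$ has moving degree at most $D$.

The zero function is admissible. We show that an admissible $p$ of finite order $e$ can be replaced by one of smaller order.

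We repeat Section B.5 with $F=V$, choosing base points that avoid the zeros of the leading forms of all denominators. The required $L^2$ bound still holds. On a relevant layer, $f-p$ is a sum of moving monomials of degree $k$, with conserved coefficients of size $O(n^{e-k})$. Each such monomial at $X_T$ is $O(n^k)$ in $L^2$. Steps 1 and 3 used only that $F$ is algebraic, so they are unchanged.

In Step 2, the forms $a^{(j)}$ have moving degree at most $D$. By Lemma B.1(2) and continuity, $\varphi$ is algebraic. Hence it is algebraic on the slices with generic $s$ in an open set. Give $M$ the inner product for which $\Delta$ is the Laplacian. Some balanced counter is bounded on each slice, so Lemma B.4 applies. Thus the finite linear system
$$Lq=0,\qquad q=a^{(j)}\text{ on }\{x_j=0\}\ \ (j\in J),\qquad q\text{ has moving degree at most }D+1$$
is solvable for a Zariski-dense set of $s$. It is therefore solvable over $\mathbb R(s)$. Taking the coefficient of $n^e$ in the Laurent expansion of $q\circ\delta_n$ at infinity gives a homogeneous solution $q$.

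Write $q=\sum_i\rho_i(s)q_i(v,t)$, with the $\rho_i$ homogeneous and linearly independent and the $q_i$ homogeneous. Then each $Lq_i=0$. Lifting each $q_i$ by Lemma 4.2 gives a martingale $\tilde q$. The difference $\tilde q-q$ has degree less than $e$ and moving degree at most $D$.

On $\{x_j=0\}$ with $j\in J$, the function $q$ has moving degree at most $D$. Translating to a parallel layer changes $q$ by terms of moving degree at most $D$. So $p+\tilde q$ is admissible, and Step 3 shows that its order is less than $e$.

Thus admissible functions have arbitrarily negative order. Restrict the martingales of moving degree at most $D+1$ to the relevant layers. This is a linear map between finite-dimensional spaces over $\mathbb R(s)$. If the restriction of $f$ were outside its image, some linear functional $\Lambda$ would vanish on the image and satisfy $\Lambda(f)=1$. Then $\Lambda(f-p)=1$ for every admissible $p$. But the degree of $\Lambda(f-p)$ in $s$ is at most the order of $p$ plus a constant. This contradiction proves the theorem. ∎

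## Appendix C. Supplementary Material for Section 5

### C.1 Proof of Corollary 5.2

Give the accumulators positive weights so that the increment of $z_k$ has smaller weighted degree in $z$ than $z_k$ itself. An iteration then maps each monomial $z^\alpha$ to itself plus lighter monomials, with coefficients polynomial in $x$. Hence $V=\sum_\alpha z^\alpha V_\alpha(x)$ is a finite sum. Each $V_\alpha$ has polynomial growth by Lemma 2.2.

If $V$ is piecewise polynomial, then for each $x$ the polynomial $V(x,\cdot)$ equals one of the finitely many specialized polynomials identically. So $V$ is piecewise polynomial if and only if every $V_\alpha$ is.

Outside $G$, put $V_\alpha=f_\alpha$, the corresponding coefficient of $f$. On $G$ we have
$$V_\alpha(x)=PV_\alpha(x)+\sum_{\beta\text{ heavier than }\alpha}\mathbb E\,[c_{\alpha\beta}(x)V_\beta(x+\xi)],$$
where the polynomials $c_{\alpha\beta}$ depend on the branch.

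Work in one cell, in order of decreasing weight. Suppose each heavier $V_\beta$ has been computed as one polynomial, valid on the cell and at its exit states. Then the sum is a known polynomial $c$. Solve $h-Ph=c$. Optional stopping gives
$$V_\alpha(x)-h(x)=\mathbb E_x(f_\alpha-h)(X_T).$$
Apply Theorems 4.4 and 4.5 to the return function $f_\alpha-h$. Either $V_\alpha$ is not piecewise polynomial and we reject, or a certificate of order $-\infty$ continues the induction. ∎

### C.2 Proof of Theorem 5.3

We reduce from the halting problem for deterministic counter machines, started with all $r$ counters zero. Transitions are increments, decrements of positive counters, and zero tests. We may assume that no configuration repeats, no transition is a self-loop, and none enters the initial state $q_0$. Add states $a_0,\dots,a_{r-1}$, put $a_r=q_0$, and add transitions $a_{i-1}\to a_i$ that test $x_i=0$.

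*A linear system.* For a small rational $c>0$, define functions $F_q$ on $\mathbb N^r$, extended by zero to $\mathbb Z^r$. Put $F_{a_0}=c$ on $\mathbb N^r$. For $q'\ne a_0$, let $F_{q'}(x)$ be the sum over the transitions $q\to q'$ of the following terms:

- $cF_q(x-\mathbf e_i)$ for an increment of $x_i$;
- $cF_q(x+\mathbf e_i)$ for a decrement of $x_i$;
- $c^2F_q(x)-cF_{\tilde q}(x-\mathbf e_i)$ for a zero test of $x_i$, where $\tilde q$ is a fresh state with $F_{\tilde q}(x)=cF_q(x+\mathbf e_i)$ on $\mathbb N^r$.

The last expression equals $c^2[x_i=0]F_q(x)$. For small $c$ the system has a unique bounded solution. On the original machine states, it is nonzero exactly at the visited configurations. Its values there are powers of $c$ whose exponents increase along the run.

*The loop.* Use the variables $x$, a variable $u_*$, and variables $u_{q,\sigma}$ for each state $q$ and each sign $\sigma=\pm1$. The guard requires all variables to be nonnegative and $\sum u\le1$. Shifting the variables by one gives the form (1) with one further inequality. The branches are:

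- for each term $\lambda F_q(x+v)$ in the equation for $F_{q'}$, and each $\sigma$: with probability $|\lambda|$, add $v$ to $x$, decrement $u_{q',\sigma}$, and increment $u_{q,\sigma\operatorname{sgn}\lambda}$;
- for each $\sigma$: with probability $c$, move two units from $u_{a_0,\sigma}$ to $u_*$;
- with the remaining probability, move two units from $u_*$ to $u_{a_0,1}$.

Choose $c<1/4$ so small that the remaining probability is at least $1/2$. The last branch always exits, so the loop is concentrated.

By interpolation, choose a polynomial $f(u)$ that equals $\sigma$ at $2\mathbf e_*-\mathbf e_{a_0,\sigma}$, and vanishes at every other integer vector with entries in $[-2,3]$. A branch of the first kind that is drawn in the wrong control state exits with value zero. The one-step equations for $V$ have a unique bounded solution, and comparing them with the linear system gives
$$V(x,\mathbf e_{q,\sigma})=\sigma F_q(x),\qquad V(x,0)=V(x,\mathbf e_*)=0 .$$

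If the machine halts, $V$ takes finitely many values and is piecewise constant.

If it does not halt, $V$ takes rational values with unbounded denominators. Finitely many rational polynomials cannot take such values at integer points. Neither can finitely many real polynomials: applying a $\mathbb Q$-linear projection $\mathbb R\to\mathbb Q$ to their coefficients preserves every rational value at an integer point. This proves item 1.

For item 2, delete $\sum u\le1$ from the guard and multiply $f$ by $[\sum u\le1]$. Every branch conserves $\sum u$. So $V$ is unchanged where $\sum u\le1$, and is zero elsewhere. The guard on $u_*$ is falling, so the loop remains concentrated. ∎
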